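# Averaging Kernel Regressions with Many Regressors: Equal Weights, Negative Weights, and the Minimax Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much averaging can reduce the worst-case weighted integrated mean squared error of Gaussian-kernel regressions with $d$ regressors. The regression function has a bounded Hessian. The regressors are the sum of an arbitrarily dependent light-tailed vector and independent standard normal noise. Estimates are truncated, and the error is integrated over a ball.

Let $r_n=n^{-4/(d+4)}$. Up to constants free of $n$ and $d$, the local constant and local linear estimators have risk $d^2r_n$. Their simple average has risk $d\,r_n$, and no nonnegative weights computed from the regressors do better. These statements assume $n\ge(Cd)^{(d+4)/4}$, a curvature bound on the log design density, and bandwidths with $nh^d\ge A^d$ for a constant $A$.

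An explicit average of at most $4d$ local constant estimators, with local weights of both signs, has risk $r_n/d$ once $n\ge(C\log ed)^{d+4}$. We prove that this is the minimax risk over all estimators. The minimax efficiency of the local linear estimator in this setting is therefore of order $d^{-3}$.

Keywords: Averaging estimator, Curse of dimensionality, Local constant estimator, Local linear estimator, Minimax risk.
JEL Classification: C13, C14.

## 1 Introduction

The local constant and local linear estimators are the standard kernel methods for estimating a conditional mean, and theory has long favored the second. Its leading bias does not involve the design density (Ruppert and Wand, 1994), and it is nearly minimax at a point (Fan, 1993). With a suitable kernel, it is asymptotically minimax among linear estimators at a point in every dimension (Fan, Gasser, Gijbels, Brockmann, and Engel, 1997). For a twice differentiable function of $d$ regressors, both estimators attain the optimal rate $r_n=n^{-4/(d+4)}$ of Stone (1982) when $d$ is fixed. These facts suggest that little can be gained by combining kernel regressions unless the function is smoother.

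Earlier work on such combinations holds the dimension fixed. Schucany and Sommers (1977) combine kernel density estimators with a negative weight to cancel a bias term. Choi and Hall (1998) and Cheng, Peng, and Wu (2007) combine local linear fits at nearby points. Seifert and Gasser (2000) shrink the local linear fit toward the local constant fit. Our starting point is Liu (2011), who averages the two estimators with one regressor, derives optimal local and global weights, and compares nonnegative with unrestricted weights by simulation. That study leads to three questions. How large can the gain be? Does the sign restriction matter? Can an average be as good as the best possible estimator?

In this paper, we answer these questions for the worst-case weighted integrated mean squared error (WIMSE), with constants that depend on neither $n$ nor $d$. The kernel is Gaussian, the Hessian of the regression function is bounded, and each regressor has an independent normal component. The results are as follows.

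| Estimator | Order of worst-case WIMSE | Range of $n$ |
|---|---|---|
| Local constant, or local linear | $d^2r_n$ | $n\ge(Cd)^{(d+4)/4}$ |
| Best nonnegative average, attained by weights $(1/2,1/2)$ | $d\,r_n$ | $n\ge(Cd)^{(d+4)/4}$ |
| Average with signed local weights | $r_n/d$ | $n\ge(C\log ed)^{d+4}$ |
| Best of all estimators | $r_n/d$ | $n\ge(C\log ed)^{d+4}$ |

The first two rows also use a curvature bound on the design density. They concern weights and bandwidths that do not depend on the responses, with bandwidths at least a constant multiple of $n^{-1/d}$.

Because risk falls slowly with $n$, these factors change the sample size needed for consistency. Let $n=d^{\alpha d}$ and $d\to\infty$. Each component estimator is then uniformly consistent only for $\alpha>1/2$. The simple average needs $\alpha>1/4$, which is the square root of that sample size. The signed average works for every $\alpha>0$.

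Two other lines of research are related. The first compares model averaging with model selection. For nested least squares, averaging gains at most a constant factor (Peng and Yang, 2022; Cui and Yang, 2026, who also study non-nested models). Bellec (2018) and Peng (2026) study the cost of estimating weights, which does not arise here because our weights are given by formulas. The second concerns nonparametric estimation in growing dimension. McDonald (2017) treats density estimation, Zavatone-Veth and Pehlevan (2024) the local constant estimator at exponential sample sizes, and Bizeul and Klartag (2025) Lipschitz regression under log-concave designs at subexponential sample sizes. Exact minimax constants are known for ellipsoids (Pinsker, 1980). We know of no earlier result giving the dependence on $d$ of the minimax integrated risk under a pointwise Hessian bound.

Section 2 defines the estimators. Section 3 studies nonnegative weights. Section 4 studies unrestricted weights and the minimax risk. Section 5 concludes, and the appendix contains the proofs.

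## 2 Model and Estimation

We observe independent and identically distributed pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, with
$$y_i=m(x_i)+e_i,\qquad \mathrm E(e_i\mid x_i)=0. \tag{2.1}$$
Let $f$ be the density of $x_i$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $|\cdot|_F$ for the operator and Frobenius norms, and $\phi_v$ for the $N(0,vI_d)$ density, with $\phi=\phi_1$.

The kernel is $k(u)=\exp(-|u|^2/2)$. Give observation $i$ the weight $k((x_i-x)/h)$. The local constant estimator $\hat m_{lc}(x;h)$ is the weighted mean of the $y_i$. The local linear estimator $\hat m_{ll}(x;h)$ is the intercept in the weighted regression of $y_i$ on $x_i-x$. Liu's local weighted estimator with a common bandwidth is
$$\hat m_\lambda(x)=\lambda\,\hat m_{ll}(x;h)+(1-\lambda)\,\hat m_{lc}(x;h). \tag{2.2}$$

We next define the signed average. Put $p=2+\lceil\log d\rceil$ and $N=\lceil d/p\rceil$, and define coefficients $c_j$ by
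$$Q(q)=\sum_{l=p}^{2p-1}\binom{2p-1}{l}q^l(1-q)^{2p-1-l},\qquad Q(q)^N=\sum_{j=pN}^{(2p-1)N}c_jq^j. \tag{2.3}$$
The polynomial $Q$ is the maximally flat filter of Herrmann (1971). Let $h_j^2=jh^2/d$, and let $\hat f_j(x)=n^{-1}\sum_i\phi_{h_j^2}(x_i-x)$. The signed average is
$$\hat m_{sw}(x)=\sum_j\hat\lambda_j(x)\,\hat m_{lc}(x;h_j),\qquad \hat\lambda_j(x)=\frac{c_j\hat f_j(x)}{\sum_lc_l\hat f_l(x)}, \tag{2.4}$$
and it is set to zero if the denominator vanishes.

The weights sum to one and depend only on the regressors. Since $p\le3d$ and $d\le pN\le4d$, there are at most $4d$ terms and every $h_j$ lies in $[h,3h]$. Equivalently, $\hat m_{sw}$ is the local constant estimator with the signed kernel $K=\sum_jc_j\phi_{h_j^2}$.

## 3 Finite-Sample Properties of Nonnegative Weights

Fix $b\ge1$. Throughout, $A,B,c,C$ denote positive constants that depend only on $b$. The values of $c$ and $C$ may change from line to line.

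**Assumption 1.** The gradient of $m$ is 1-Lipschitz, $|m(0)|\le d$, and $|\nabla m(0)|\le\sqrt d$.

**Assumption 2.** $\mathrm E(e_i^2\mid x_i)\le1$.

**Assumption 3.** $x_i$ has the law of $W+Z$, where $Z\sim N(0,I_d)$ is independent of $W$ and $\mathrm E\exp(|W|^2/b)\le e^d$.

**Assumption 4.** $\nabla^2\log f\preceq bI_d$.

Assumption 1 is the multivariate form of a bounded second derivative. The bounds at the origin allow the affine part of $m$ to be as large as the quadratic part at a typical design point.

In Assumption 3 the law of $W$ is unknown and its dependence is unrestricted. It may be discrete, clustered, supported on a manifold, or driven by bounded common factors. Assumption 4 is used only in Theorem 1(i), and it holds whenever $W$ is log-concave. Normal regressors with covariance between $I_d$ and $(b/4)I_d$ satisfy both assumptions. By the *normal model* we mean $W=0$ with standard normal errors independent of the regressors.

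Let $\mathcal X=\{x:|x|^2\le4(1+b)d\}$, which has design probability at least $3/4$. The WIMSE is
$$R(\hat m)=\mathrm E\int_{\mathcal X}\min\{(\hat m(x)-m(x))^2,\,d^2\}\,f(x)\,dx. \tag{3.1}$$
The cap guards against rare samples with a nearly singular local design. On $\mathcal X$ we have $|m|\le(6+4b)d$. Hence, up to constants, $R(\hat m)$ is the ordinary WIMSE of $\hat m$ truncated at twice this level. A supremum over $m$ is always taken under Assumption 1.

The lower bounds for kernel estimators use the bandwidth set
$$\mathcal H=\{h\in(0,\infty]:\ n\min(h,1)^d\ge A^d\},$$
where $A$ is a sufficiently large constant. This is a finite-sample version of the usual condition $nh^d\to\infty$.

**Theorem 1.** *Let $\lambda\in[0,1]$.*

*(i) Under Assumptions 1–4, if $n\ge(Cd)^{(d+4)/4}$ and $h=Bn^{-1/(d+4)}$, then $h\in\mathcal H$ and*
$$R(\hat m_\lambda)\le C\big(d+(2\lambda-1)^2d^2\big)r_n.$$

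*(ii) In the normal model, for every nonrandom $h\in\mathcal H$,*
$$\sup_mR(\hat m_\lambda)\ge c\min\big\{d,\ \big(d+(2\lambda-1)^2d^2\big)r_n\big\}.$$

In the range of part (i), the two bounds have the same order. The components have risk $d^2r_n$, and the order $d\,r_n$ is attained exactly when $\lambda=1/2+O(d^{-1/2})$.

The classical bias formulas indicate why the weight $1/2$ is special. The leading biases of the two estimators are $h^2\Delta m/2$ and $h^2(\Delta m/2+\nabla m'\nabla\log f)$, and each can be of order $h^2d$. Their mean is $h^2\mathcal Lm/2$, where $\mathcal Lm=\Delta m+\nabla m'\nabla\log f$. The same operator appears at the midpoint of the normalizations of Coifman and Lafon (2006). Bochner's identity reads
$$\int(\mathcal Lm)^2f=\int\big(|\nabla^2m|_F^2-\nabla m'(\nabla^2\log f)\nabla m\big)f,$$
and the right side is $O(d)$. So whenever the two biases are of order $h^2d$, they are nearly equal and opposite. The design term, usually counted as the defect of the local constant estimator, is what produces the cancellation.

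The next theorem shows that more general nonnegative weights gain nothing further.

**Theorem 2.** *Consider the normal model. Suppose that $\hat m$ has one of the following forms.*

*(a) At each $x$, it is a convex combination of local constant and local linear estimators with bandwidths in $\mathcal H$.*

*(b) At each $x$, it is a convex combination of $y_1,\dots,y_n$.*

*The weights, the bandwidths, and the number of terms may depend on $x$ and on $x_1,\dots,x_n$. Then*
$$\sup_mR(\hat m)\ge c\,d\,r_n.$$

Form (a) allows local weights and unequal bandwidths. Form (b) includes nearest neighbor rules and local constant estimators with any nonnegative kernel and any bandwidth.

## 4 Unrestricted Weights and Minimax Efficiency

Removing the sign restriction gains a further factor of $d^2$.

**Theorem 3.** *Under Assumptions 1–3, if $n\ge(C\log ed)^{d+4}$ and $h=Bn^{-1/(d+4)}$, then*
$$R(\hat m_{sw})\le C\,r_n/d.$$

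The theorem uses only two derivatives of $m$, so the gain is not the usual bias reduction from a higher-order kernel. A Gaussian kernel distorts frequencies $\xi$ with $|\xi|^2$ of order $h^{-2}$. Its variance, however, comes mainly from frequencies with $|\xi|^2$ of order $dh^{-2}$. The kernel $K$ leaves frequencies nearly unchanged up to this second scale. The price is a factor $C^d$ in variance, which is offset by multiplying $h$ by a constant.

No estimator improves on this order, even if the design is known.

**Theorem 4.** *Fix any design satisfying Assumption 3, and let the errors be standard normal and independent of the regressors. If $n\ge3^{d+4}$, then*
$$\inf_{\hat m}\sup_mR(\hat m)\ge c\,r_n/d,$$
*where the infimum is over all estimators.*

The proof uses a Gaussian random field, modified on a small set so that its Hessian is bounded everywhere. Together, Theorems 3 and 4 identify the minimax risk for every design in Assumption 3, and a single estimator attains it for all of them. In the normal model and the range of Theorem 1(i), the minimax efficiencies of $\hat m_{ll}$, $\hat m_{1/2}$, and $\hat m_{sw}$ are of order $d^{-3}$, $d^{-2}$, and $1$.

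An exponential sample size cannot be avoided under Assumption 3. Take $b\ge144$. Let $W$ be uniform on $2^d$ points of norm at most $12\sqrt d$ and mutual distance at least $6\sqrt d$, which exist by comparing volumes. Around each point, let $m$ be a bump equal to $\pm cd$ within radius $2\sqrt d$ and zero beyond radius $3\sqrt d$. If $n\le2^{d-1}$, half the bumps contain no observation, so every estimator has worst-case risk at least $cd^2$. We have not determined the minimax risk between $n=2^{d-1}$ and $n=(C\log ed)^{d+4}$.

## 5 Conclusion

Under the stated assumptions, the worst-case gain from averaging kernel regressions grows without bound with the number of regressors. Equal weights on the local constant and local linear estimators gain a factor of order $d$, the most available to nonnegative weights computed from the regressors. Signed local weights gain a factor of order $d^3$, the most available to any estimator. We have not optimized the constants, and the sample sizes involved are large, so the size of the gain for small $d$ remains a numerical question. It would also be useful to know whether the factor $\log d$ in Theorem 3 can be removed.

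# Appendix

## A Proofs of Theorems

Factors polynomial in $d$ are absorbed into $C^d$ without comment. Assumption 1 gives $|\nabla m(x)|\le\sqrt d+|x|$ and $|m(x)|\le2d+|x|^2$. Assumption 3 gives $f\le(2\pi)^{-d/2}$.

Fix $x\in\mathcal X$. Put $\delta_i=x_i-x$, $v=h^2/(1+h^2)$, and $L_v(\delta)=k(\delta/h)/\mathrm Ek(\delta_1/h)$. Let $\mathrm E_v$ denote expectation after reweighting by $L_v$. Completing the square shows that, under $\mathrm E_v$,
$$\delta=vU+\sqrt v\,\tilde Z,\qquad U=W-x. \tag{A.1}$$
Here $\tilde Z$ is an independent standard normal vector, and the law of $W$ is reweighted in proportion to $\exp(-(1-v)|U|^2/2)$.

If $h\le1$, or if $W=0$ and $h$ is arbitrary, then
$$f(x)\ge C^{-d},\qquad \sup L_v\le C^dv^{-d/2},\qquad \mathrm E_v|U|^j\le Cd^{j/2}\quad(j\le12). \tag{A.2}$$
The first two bounds follow from $\mathrm Ek(\delta_1/h)=v^{d/2}\mathrm E\exp(-(1-v)|U|^2/2)$ and $P(|W|^2\le2bd)\ge1/2$. The same facts give $\mathrm E_v\exp(|W|^2/b)\le C^d$, which implies the third.

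The population fits of a function $g(\delta)$ are
$$M_{lc}g=\mathrm E_vg,\qquad M_{ll}g=\mathrm E_vg-(\mathrm E_v\delta)'\,\mathrm{Var}_v(\delta)^{-1}\mathrm{Cov}_v(\delta,g).$$
In the normal model, $\delta\sim N(-vx,vI_d)$ under $\mathrm E_v$, and
$$M_{ll}g=\mathrm E_v\big[g(\delta)\{1+x'(\delta+vx)\}\big]. \tag{A.3}$$
We write a linear estimator at $x$ as $\sum_i\omega_iy_i$.

**Proof of Theorem 1(i).** Choose $B\ge A$ so large that $C^d/(nh^d)=(C/B)^dr_n\le r_n$, where $C$ is the constant in Lemma 1(i). By that lemma, it suffices to bound the population bias. The condition on $n$ makes $h^2\sqrt d$ as small a constant as we wish.

Let $m_v=m*\phi_v$, whose gradient is 1-Lipschitz and satisfies $|\nabla m_v(x)|\le2\sqrt d+|x|$. Write
$$m_v(x+vU)=m_v(x)+vU'\nabla m_v(x)+\varrho,\qquad|\varrho|\le v^2|U|^2/2.$$
Let $\bar U=\mathrm E_vU$ and $\Sigma=\mathrm{Var}_v(U)$, so that $\mathrm{Var}_v(\delta)=vI+v^2\Sigma$.

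By the inequality of Brascamp and Lieb (1976), a density $e^{-V}$ with $\nabla^2V\succeq aI$ has covariance at most $a^{-1}I$. Assumption 4 therefore gives $\mathrm{Var}_v(\delta)\preceq h^2(1-bh^2)^{-1}I$, and hence $\|\Sigma\|\le C$.

Gaussian integration by parts in (A.1) yields
$$\mathrm{Cov}_v(\delta,m(x+\delta))=v\,\mathrm E_v\nabla m_v(x+vU)+v^2\Sigma\nabla m_v(x)+v\,\mathrm{Cov}_v(U,\varrho).$$
The population slope $\beta$ thus satisfies
$$|\beta-\nabla m_v(x)|\le v\,\mathrm E_v|U|+\|\Sigma\|^{1/2}(\mathrm E_v\varrho^2)^{1/2}\le Cv\sqrt d.$$
The population version of $\hat m_\lambda(x)$ is $\mathrm E_vm_v(x+vU)-\lambda v\beta'\bar U$. Uniformly on $\mathcal X$, its bias is
$$\mathrm E_vF+(\tfrac12-\lambda)\,v\,\bar U'\nabla m_v(x)+O(v^2d),\qquad F=m_v(x)+\tfrac v2U'\nabla m_v(x)-m(x). \tag{A.4}$$
The second term is at most $C|2\lambda-1|vd$ in absolute value, and $v^2d\le v\sqrt d$. It remains to show that $\mathrm E_vF$ has $L^2(f)$ norm at most $Cv\sqrt d$.

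For this purpose let $x=W+Z$ be random, so that $U=-Z$. Condition on $W$ and put $g=m(W+\cdot)$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L_0=\Delta-z'\nabla$, and take $t=-\frac12\log(1-v)\le v$. Then
$$P_tg(Z)=m_v\big(x+(1-\sqrt{1-v})U\big),$$
so that
$$|F-(P_tg-g)(Z)|\le Cv^2\big(|Z|^2+|Z||\nabla m_v(x)|\big).$$
Meyer's inequality (Nualart, 2006, Proposition 1.5.4) states that, in Gaussian $L^4$ norms and with a constant free of $d$,
$$\|\mathcal L_0g\|_4\le C\big(\||\nabla g|\|_4+\||\nabla^2g|_F\|_4\big).$$
Since $|\nabla^2g|_F\le\sqrt d$ and the semigroup contracts $L^4$, we get $\|P_tg-g\|_4\le t\|\mathcal L_0g\|_4\le Cv(\sqrt d+|W|)$. Averaging over $W$ gives $\|F\|_4\le Cv\sqrt d$.

Finally, put $\chi=(|Z|^2-d)/2$. By (A.1) and Jensen's inequality,
$$|\mathrm E_vF|=\frac{|\mathrm E(Fe^{v\chi}\mid x)|}{\mathrm E(e^{v\chi}\mid x)}\le\mathrm E(|F|e^{v\chi}\mid x)\,\mathrm E(e^{-v\chi}\mid x).$$
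By Hölder's inequality, the $L^2$ norm of the right side is at most $\|F\|_4\|e^{v\chi}\|_8\|e^{-v\chi}\|_8$. The last two factors are at most $e^{Cv^2d}\le C$. ∎

**Proof of Theorem 1(ii).** Let $s=c_1n^{-2/(d+4)}$ be as in Lemma 2. If $v\le s$, take $m=0$. The error is conditionally normal, and Lemma 2 gives $R(\hat m_\lambda)\ge cd^2r_n$.

Suppose $v>s$, and take $m(x)=|x|^2/2$. Consider points with $|x|^2=d+a\sqrt d$ and $a\in[0,1]$. By Stirling's formula, the design density of $a$ on $[0,1]$ is bounded below uniformly in $d$.

The conditional bias is $\sum_i\omega_i(x'\delta_i+|\delta_i|^2/2)$. By (A.3), its population version is
$$\tfrac v2(\alpha_0-\alpha_1a),\qquad\alpha_0=d(1-v)(2\lambda-1),\qquad\alpha_1=\sqrt d\,\{v+2(1-\lambda)(1-v)\}.$$
Since $\alpha_0/\sqrt d+\alpha_1=\sqrt d$, we have $|\alpha_0|+\alpha_1\ge\sqrt d$. Also, $|\alpha_0-\alpha_1a|\ge(|\alpha_0|+\alpha_1)/12$ on a subset of $[0,1]$ of length at least $1/2$.

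Apply Lemma 1(ii) with $v_0=v$ to the functions $x'\delta/|x|$ and $|\delta|^2$. We have
$$(nv^{d/2+1})^2=(nv^{d/2})(nv^{d/2+2})\ge(A/\sqrt2)^dc_1^{(d+4)/2},$$
so $\tau\le\sqrt v/96$ when $A$ is large. With probability at least $0.8$, the conditional bias is then within $v\sqrt d/48$ of its population version. On the subset above, its absolute value is at least $v\max(|\alpha_0|,\sqrt d)/48$.

The noise is symmetric, so $R(\hat m_\lambda)\ge cv^2(\alpha_0^2+d)$. This is at least $c(d+(2\lambda-1)^2d^2)r_n$ if $s<v\le1/2$, and at least $cd$ if $v>1/2$. ∎

**Proof of Theorem 2.** Let $m(x)=\sum_{l=1}^d\cos(x^{(l)}+\theta_l)$, where superscripts denote coordinates and the phases $\theta_l$ are independent and uniform. Every such $m$ satisfies Assumption 1. Fix $x$ with $|x|^2\le3d/2$. These points have design probability at least $1/3$. Define
$$g(\delta)=\sum_l(1-\cos\delta^{(l)}),\qquad D=\sum_i\omega_ig(\delta_i).$$
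Given the regressors, the mean squared error over phases and errors is
$$V=\frac12\sum_l\Big|1-\sum_i\omega_ie^{\mathrm i\delta_i^{(l)}}\Big|^2+\sum_i\omega_i^2\ \ge\ \frac{D^2}{2d}+\sum_i\omega_i^2.$$
The error is a sum of independent symmetric variables with kurtosis at most 3. By the Paley–Zygmund inequality, its capped mean square is at least $c\min(V,d^2)$. It therefore suffices to show that, with probability at least $1/2$,
$$D\ge c\,d\,n^{-2/(d+4)}\qquad\text{or}\qquad\sum_i\omega_i^2\ge d^2r_n. \tag{A.5}$$

*Form (a).* Put $t_l=vx^{(l)}$. By (A.3), the two population fits of $\cos\delta^{(l)}$ are $e^{-v/2}\cos t_l$ and $e^{-v/2}(\cos t_l+t_l\sin t_l)$. Both are at most $e^{-v/2}(1+t_l^2)^{1/2}$. By concavity, both population fits of $g$ are at least
$$d\big\{1-e^{-v/2}(1+\tfrac32v^2)^{1/2}\big\}\ge vd/40,$$
where we used $e^v-1-\frac32v^2\ge v/6$ on $[0,1]$.

Since $g(\delta)\le|\delta|^2$, Lemma 1(ii) shows that, with probability at least $0.9$, the sample fits of $g$ are at least $vd/50$ for all $h\in\mathcal H$. Take $s$ from Lemma 2. If at least half the averaging weight is on bandwidths with $v>s$, then $D\ge sd/100$. Otherwise, on the event of Lemma 2, the second alternative in (A.5) holds.

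*Form (b).* Let $s=c_2n^{-2/(d+4)}$. If $D\le sd/2$, the observations with $g(\delta_i)\le sd$ carry at least half the weight. By independence of the coordinates,
$$P(g(\delta_1)\le sd)\le e^d\,\mathrm Ee^{-g(\delta_1)/s}\le(C\sqrt s)^d.$$
With probability at least $1/2$, there are at most $2n(C\sqrt s)^d$ such observations. The Cauchy–Schwarz inequality then gives $\sum_i\omega_i^2\ge r_n/\{8(C\sqrt{c_2})^d\}$, which is at least $d^2r_n$ for small $c_2$. ∎

**Proof of Theorem 3.** Write $\hat m_{sw}=\hat T/\hat f$, where $\hat T=n^{-1}\sum_iK(\delta_i)y_i$ and $\hat f=n^{-1}\sum_iK(\delta_i)$. Treating the event $|\hat f-f|\le f/2$ and its complement separately gives, on $\mathcal X$,
$$\min\{(\hat m_{sw}-m)^2,d^2\}\le\frac{8(\hat T-mf)^2+Cd^2(\hat f-f)^2}{f^2}.$$
From (2.3), $\sum_jc_j=1$ and $\sum_j|c_j|\le9^{pN}\le9^{4d}$. Hence the variances of $\hat T$ and $\hat f$ are at most $C^d/(nh^d)$ on $\mathcal X$. By (A.2),
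$$R(\hat m_{sw})\le8J(m)+Cd^2J(1)+\frac{C^d}{nh^d},\qquad J(g)=\int_{\mathcal X}\frac{\{K*(gf)-gf\}^2}{f}. \tag{A.6}$$
For large $B$, the last term in the risk bound is at most $r_n/d$.

For $g\in\{m,1\}$, put $u_W=g\,\phi(\cdot-W)$ and $\psi_W=K*u_W-u_W$. Then $K*(gf)-gf=\mathrm E\psi_W$. We split this expectation according to whether $|W|\le\rho_0\sqrt d$, where $\rho_0$ is a large constant.

By Plancherel's theorem, in $L^2(dx)$,
$$\|\psi_W\|_2\le\tfrac12\sum_j|c_j|h_j^2\,\|\Delta u_W\|_2\le C^dh^2(1+|W|^2).$$
By Assumption 3 and $1/f\le C^d$, the part with $|W|>\rho_0\sqrt d$ contributes at most $C^dh^2e^{-\rho_0^2d/(2b)}$ to $J(g)^{1/2}$. This $C$ does not depend on $\rho_0$. Fix $\rho_0$ so that the contribution is at most $h^2/d^2$.

For the remaining part, the Cauchy–Schwarz inequality gives
$$\frac1f\Big(\mathrm E\,\psi_W1_{\{|W|\le\rho_0\sqrt d\}}\Big)^2\le\mathrm E\Big[\frac{\psi_W^2}{\phi(\cdot-W)}1_{\{|W|\le\rho_0\sqrt d\}}\Big].$$
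Apply Lemma 3 to $g(W+\cdot)$ with $\rho=\rho_0+2\sqrt{1+b}$. Its condition on $h$ follows from $n\ge(C\log ed)^{d+4}$.

When $g=m$, the Gaussian mean squares of the Hessian, the gradient, and the function are at most $d$, $Cd$, and $Cd^2$. Consequently $J(m)\le Ch^4/d$. Likewise $J(1)\le Ch^4/d^4$. Substituting in (A.6) and using $h^4=B^4r_n$ finishes the proof. ∎

**Proof of Theorem 4.** We use a mutual information bound in the manner of Yang and Barron (1999). Take $g$, $u$, and $\Lambda=\kappa\sqrt d$ from Lemma 4. Put
$$s=n^{-2/(d+4)}\le1/9,\qquad\varepsilon=s/\Lambda,\qquad m(x)=\varepsilon\,u(x/\sqrt s),\qquad G(x)=g(x/\sqrt s).$$
The gradient of $m$ is 1-Lipschitz, $|m|\le2s$, and $|\nabla m|\le3\sqrt s$. So $m$ always satisfies Assumption 1. We may truncate any estimator at $\pm2s$, after which the cap in (3.1) is inactive.

Let $\|\cdot\|_*$ be the norm of $L^2(f1_{\mathcal X})$. Then $\mathrm E\|G\|_*^2\ge3/4$. By Schur's test, the covariance operator of $G$ has norm at most
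$$\sup_x\int e^{-|x-x'|^2/(2s)}f(x')\,dx'\le s^{d/2}.$$

Let $\mathcal I$ be the mutual information between $g$ and the sample. It is at most the average Kullback–Leibler divergence from the model with $m=0$. Hence
$$\mathcal I\le\tfrac n2\,\mathrm E\,m(x_1)^2\le n\varepsilon^2.$$

For any $\psi$ with $\|\psi\|_*=1$, the variable $\langle\psi,G\rangle_*$ is centered normal with variance at most $s^{d/2}$. By the variational formula for relative entropy, its squared posterior mean is at most $2s^{d/2}$ times the divergence of the posterior from the prior. Taking the supremum over $\psi$ and then expectations,
$$\mathrm E\|\mathrm E(G\mid\text{sample})\|_*^2\le2s^{d/2}\mathcal I\le\frac2{\kappa^2d}\le\frac14.$$

Every estimator of $G$ therefore has mean squared error at least $1/2$. By Lemma 4, $\mathrm E\|m/\varepsilon-G\|_*^2\le1/100$. The triangle inequality gives
$$\mathrm E\|\hat m-m\|_*^2\ge\varepsilon^2/4=r_n/(4\kappa^2d).\qquad∎$$

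## B Lemmas

**Lemma 1.** *The following hold for both the local constant and the local linear estimator. Let $\omega_i$ denote the sample weights and $M$ the population fit.*

*(i) Under Assumptions 1–3, for $x\in\mathcal X$ and $h\le1$,*
$$\mathrm E\min\Big\{\Big(\sum_i\omega_iy_i-Mm(x+\cdot)\Big)^2,d^2\Big\}\le\frac{C^d}{nh^d}.$$

*(ii) In the normal model, let $|x|^2\le2d$ and $0<v_0\le1$. Let $|g(\delta)|\le|\delta|^j$ for some $j\in\{0,1,2\}$. Suppose $\tau=C^d(nv_0^{d/2})^{-1/2}\le1$. Then, with probability at least $0.9$, simultaneously for both estimators and all $v\in[v_0,1]$,*
$$\Big|\sum_i\omega_ig(\delta_i)-Mg\Big|\le\tau v^{j/2}.$$
*In particular, all $h\in\mathcal H$ are covered with $\tau\le(C/\sqrt A)^d$.*

**Proof.** Let $z_i=1$ for the local constant estimator and $z_i=(1,\delta_i'/\sqrt v)'$ for the local linear estimator. The fit of responses $t_i$ is the first entry of $\hat S^{-1}\hat T$, where
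$$\hat S=\frac1n\sum_iL_v(\delta_i)z_iz_i',\qquad\hat T=\frac1n\sum_iL_v(\delta_i)z_it_i.$$
The population fit is the first entry of $S^{-1}T$, where $S=\mathrm E\hat S$ and $T=\mathrm E\hat T$.

By (A.1) and (A.2), $\delta/\sqrt v$ has covariance at least $I$ and squared mean at most $Cd$ under $\mathrm E_v$. Thus $\|S^{-1}\|\le Cd$. Whenever $\|\hat S-S\|\le c/d$,
$$|\hat S^{-1}\hat T-S^{-1}T|\le Cd\,|\hat T-T|+Cd^2|T|\,\|\hat S-S\|. \tag{B.1}$$

Take $t_i=y_i$ in part (i) and $t_i=v^{-j/2}g(\delta_i)$ in part (ii). The required moments of $z_i$ and $t_i$ under $\mathrm E_v$ are bounded by polynomials in $d$. For any variable $\psi$, $\mathrm E(L_v^2\psi^2)\le\sup L_v\cdot\mathrm E_v\psi^2$. So every entry $D(v)$ of $\hat S-S$ or $\hat T-T$ satisfies
$$\mathrm ED(v)^2\le C^d/(nv^{d/2}). \tag{B.2}$$
Part (i) follows from (B.1), with Chebyshev's inequality and the cap applied on the event $\|\hat S-S\|>c/d$.

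In the normal model,
$$v\,\partial_v\log L_v(\delta)=\tfrac12\big(|\delta|^2/v-d-v|x|^2\big).$$
Hence (B.2) also holds for $v\,\partial_vD(v)$, and
$$\mathrm E\sup_{v_0\le v\le1}|D(v)|\le\mathrm E|D(1)|+\int_{v_0}^1\mathrm E|\partial_vD(v)|\,dv\le C^d(nv_0^{d/2})^{-1/2}.$$
Summing over entries and using Markov's inequality and (B.1) proves (ii). The last assertion holds because $h\in\mathcal H$ implies $nv^{d/2}\ge(A/\sqrt2)^d$. ∎

**Lemma 2.** *There is $c_1\in(0,1/2]$, not depending on $A$, with the following property. In the normal model, let $|x|^2\le2d$ and $s=c_1n^{-2/(d+4)}$. With probability at least $0.8$, every convex combination of form (a) that puts at least half its weight on bandwidths with $v\le s$ satisfies $\sum_i\omega_i^2\ge d^2r_n$.*

**Proof.** Let $g(\delta)=e^{-|\delta|^2/(2s)}$. Gaussian integration and (A.3) give
$$M_{lc}g=\Big(\frac s{s+v}\Big)^{d/2}\exp\Big(-\frac{v^2|x|^2}{2(s+v)}\Big),\qquad M_{ll}g=\Big(1+\frac{v^2|x|^2}{s+v}\Big)M_{lc}g.$$
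Both are positive, and both are at least $2^{-d}$ when $v\le s$. For large $A$, Lemma 1(ii) shows that, with probability at least $0.9$, every such combination has $\sum_i\omega_ig(\delta_i)\ge2^{-d-2}$.

Since $\mathrm Eg(\delta_1)^2\le s^{d/2}$, we also have $\sum_ig(\delta_i)^2\le10ns^{d/2}$ with probability at least $0.9$. By the Cauchy–Schwarz inequality,
$$\sum_i\omega_i^2\ge\frac{r_n}{160(4\sqrt{c_1})^d},$$
which is at least $d^2r_n$ for small $c_1$. ∎

**Lemma 3.** *Let $\rho\ge2$ and $\rho ph\le1/3000$. For every $g$ with Lipschitz gradient, and $Z\sim N(0,I_d)$,*
$$\int_{|x|\le\rho\sqrt d}\frac{\{K*(g\phi)-g\phi\}^2}{\phi}\le\frac{Ch^4}{d^2}\,\mathrm E\big(|\nabla^2g(Z)|_F^2+|\nabla g(Z)|^2\big)+\frac{Ch^4}{d^4}\,\mathrm Eg(Z)^2.$$

**Proof.** Put $t=h^2/d$ and $\epsilon=\rho h$. Let $\zeta=\xi+\mathrm i\eta\in\mathbb C^d$ with $|\eta|\le\rho\sqrt d$. The Fourier transform of $K$ is
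$$\tilde K(\zeta)=Q(q)^N,\qquad q=e^{-z},\qquad z=\tfrac t2\big(|\xi|^2-|\eta|^2\big)+\mathrm it\,\xi'\eta.$$
Note that $|z|\le t|\zeta|^2/2$ and $t|\eta|^2\le\epsilon^2$. We first show that
$$|\tilde K(\zeta)-1|\le2\min\{1,(20t|\zeta|^2)^p\}. \tag{B.3}$$
From (2.3), $Q(q)+Q(1-q)=1$, and $|Q(q)|\le(5|q|)^p$ whenever $|q|\le1/10$.

Suppose $|z|\le1/40$. Then $|1-q|\le2|z|$, so $|1-Q(q)|\le(10|z|)^p$. Since $N\le e^p$, we have $N|1-Q(q)|\le(40|z|)^p\le1$. It follows that $|Q(q)^N-1|\le2(40|z|)^p$, which gives (B.3).

Suppose $|z|>1/40$. It is enough to prove $|Q(q)|\le1$. With $a=t|\xi|^2$, we have
$$a\ge1/40,\qquad\operatorname{Re}z\ge a/4,\qquad|\operatorname{Im}z|\le\epsilon\sqrt a.$$
If $a\ge12$, then $|q|\le1/10$ and the claim follows. Otherwise $|\arg q|\le4\epsilon$ and $\operatorname{Re}(1-q)\ge1/200$, so $|\arg(1-q)|\le800\epsilon$. Every term in the sums defining $Q(q)$ and $Q(1-q)$ then has argument at most $1600p\epsilon\le\pi/4$ in absolute value. These two numbers make an angle of at most $\pi/2$ and sum to one, so $|Q(q)|\le1$. This proves (B.3).

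We now use the transform of Bargmann (1961). Expand $g=\sum_\alpha g_\alpha H_\alpha$ in orthonormal Hermite polynomials, and let $a_l=\sum_{|\alpha|=l}g_\alpha^2$. The Fourier transform of $g\phi$ at $\zeta$ has squared modulus $e^{-|\xi|^2+|\eta|^2}|\Psi(\zeta)|^2$, where
$$\Psi(\zeta)=\sum_\alpha g_\alpha(-\mathrm i\zeta)^\alpha/\sqrt{\alpha!}.$$
For $\eta\sim N(0,I_d/4)$ and $|x|\le\rho\sqrt d$,
$$\mathrm E\big[e^{2\eta'x}1_{\{|\eta|\le\rho\sqrt d\}}\big]=e^{|x|^2/2}P(|x+Z|\le2\rho\sqrt d)\ge\tfrac12e^{|x|^2/2}.$$
Use this to bound $1/\phi(x)$, and apply Plancherel's theorem for each $\eta$. The integral in the lemma is then at most
$$\frac2{\pi^d}\int_{|\eta|\le\rho\sqrt d}|\tilde K(\zeta)-1|^2|\Psi(\zeta)|^2e^{-|\zeta|^2}d\xi\,d\eta\ \le\ 8\sum_la_l\,\mathrm E\min\{1,(20t\Gamma_{l+d})^{2p}\}.$$
Here $\Gamma_j$ is a gamma variable with shape $j$ and scale one. The inequality uses (B.3), polar coordinates, and the orthogonality of the monomials $\zeta^\alpha$ under radial weights.

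For $l\ge d$, the expectation is at most $400t^2\mathrm E\Gamma_{l+d}^2\le Ct^2l^2$. For $l<d$, it is at most
$$\{20t(2d+2p)\}^{2p}\le(160h^2)^{2p}\le Ch^4d^{-4},$$
because $160h^2\le e^{-2}$ and $p-1\ge\log d$. The lemma follows from the identities $\sum_la_l=\mathrm Eg^2$ and $\sum_ll^2a_l=\mathrm E(|\nabla^2g|_F^2+|\nabla g|^2)$. ∎

**Lemma 4.** *Let $g$ be the centered Gaussian field on $\mathbb R^d$ with covariance $e^{-|x-x'|^2/2}$. There are an absolute constant $\kappa\ge3$ and a random function $u$, determined by $g$, with the following properties. With $\Lambda=\kappa\sqrt d$, the gradient of $u$ is $\Lambda$-Lipschitz, $|u|\le2\Lambda$, $|\nabla u|\le3\Lambda$, and*
$$\mathrm E(u(x)-g(x))^2\le1/100\quad\text{for every }x.$$

**Proof.** The field has smooth paths. Define
$$T(a)=\max\Big\{|g(a)|,\ |\nabla g(a)|,\ \sup_{z\ne0}\frac{2|g(a+z)-g(a)-\nabla g(a)'z|}{|z|^2}\Big\}.$$
By stationarity, the law of $T(a)$ does not depend on $a$. We claim that $\mathrm ET(0)\le C\sqrt d$.

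The first two entries have mean at most $\sqrt d$. For $|z|\le1$, the third is bounded by
$$\sup_{|z|\le1,\,|w|=1}|w'\nabla^2g(z)w|.$$
The spectral measure of $g$ is $N(0,I_d)$, so this process has bounded variance and mean square increments at most $C(|z-\tilde z|^2+|w-\tilde w|^2)$. Sudakov–Fernique comparison with a linear process in $2d$ variables bounds its expected supremum by $C\sqrt d$ (Adler and Taylor, 2007, Chapter 2).

The same comparison gives $\mathrm E\sup_{|z|\le r}|g(z)-g(0)|\le2r\sqrt d$. Dividing by $|z|^2$ and summing over the shells $2^j<|z|\le2^{j+1}$, $j\ge0$, handles $|z|>1$ and proves the claim.

By Taylor's formula, $T(0)$ is a supremum of centered Gaussian variables whose variances are bounded by an absolute constant. Gaussian concentration therefore gives, for large $\kappa$,
$$P(T(a)>\Lambda)\le e^{-c\kappa^2d}. \tag{B.4}$$

Let $\mathcal G=\{a:T(a)\le\Lambda\}$. For $a\in\mathcal G$, define
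$$P_a^\pm(x)=g(a)+\nabla g(a)'(x-a)\pm\Lambda|x-a|^2/2.$$
Then $P_a^-\le g\le P_a^+$, $P_a^+\ge-3\Lambda/2$, and $P_a^-\le3\Lambda/2$. Put
$$u^+=\min\{2\Lambda,\inf_{a\in\mathcal G}P_a^+\},\qquad u^-=\max\{-2\Lambda,\sup_{a\in\mathcal G}P_a^-\}.$$
We have $u^-\le u^+$, and both equal $g$ on $\mathcal G$.

The next step is Ilmanen's insertion lemma (see Bernard, 2010), proved here by the convex envelope method used by Azagra, Le Gruyer, and Mudarra (2018). Let $F=u^++\Lambda|x|^2/2$, let $F^c$ be its convex envelope, and set $u=F^c-\Lambda|x|^2/2$. The function $u^-+\Lambda|x|^2/2$ is a convex minorant of $F$, so $u^-\le u\le u^+$.

As an infimum of quadratics with Hessian at most $2\Lambda I$, the function $F$ satisfies
$$F(x+z)+F(x-z)-2F(x)\le2\Lambda|z|^2.$$
So does $F^c$, as one sees by shifting all points of a convex combination representing $x$ by $\pm z$. Since $F^c$ is also convex, the second differences of $u$ are at most $\Lambda|z|^2$ in absolute value. Hence $\nabla u$ exists and is $\Lambda$-Lipschitz. Together with $|u|\le2\Lambda$, this gives $|\nabla u|^2\le8\Lambda^2$.

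Finally, $u=g$ on $\mathcal G$. By (B.4) and the Cauchy–Schwarz inequality,
$$\mathrm E(u(x)-g(x))^2\le8\kappa^2d\,e^{-c\kappa^2d}+2\sqrt3\,e^{-c\kappa^2d/2}.$$
For large $\kappa$, this is at most $1/100$ for every $d\ge1$. ∎
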